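\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Sizes of bases of graded attribute implications\\ in random data tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether linguistic hedges make bases of graded attribute implications
smaller, as experiments with small random tables suggest. We consider a fixed
finite BL-chain, an arbitrary idempotent truth-stressing hedge, and large tables
of polynomially related dimensions whose entries are drawn independently from a
fixed distribution with full support. With high probability, every system of
pseudo-intents and every minimal base has $(\kappa+o(1))G$ elements. Here
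$\kappa\geq1$ is an explicit integer given by the hedge and the conjunction, and
$G$ is the size of the Guigues--Duquenne base of the table of non-zero entries.
Globalization has $\kappa=1$, so no hedge improves on it asymptotically. If the
least non-zero degree is sufficiently unlikely, then the \L ukasiewicz
operations with the identity hedge, which perform best in the experiments, give
strictly larger bases than both globalization and the G\"odel operations. We
also determine $G$ up to a subpolynomial factor and show that it exceeds the
number of concepts by a polynomial factor.
\end{abstract}

\section{Introduction}
Graded attribute implications are if-then rules about tables whose entries are
truth degrees~\cite{BV}. Their meaning depends on a conjunction and a hedge, so
one table has different bases for different choices of these parameters. When
the hedge is globalization, the theory of Guigues and Duquenne~\cite{GD} carries
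over: a finite table over a finite scale has a unique system of pseudo-intents,
and it gives a minimal base~\cite{BV}. Vychodil~\cite{Vy} proved that such
tables have systems of pseudo-intents for every hedge, although these need be
neither unique nor minimal. He also computed bases of random tables. The
\L ukasiewicz operations with the identity hedge gave smaller bases than
globalization, and the G\"odel operations mostly gave larger ones. He offered
the smaller bases as a practical reason for using general hedges.

We determine what happens to this comparison as the tables grow. For finite
BL-chains and independent, identically distributed entries, the relative
advantage disappears, and some hedges lose by an integer factor. For
sufficiently fine scales, the \L ukasiewicz operations move from the first place
to the last.

We know of no earlier asymptotic results on random graded tables. For ordinary
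random tables, the number of concepts has been studied by Emilion and
L\'evy~\cite{EL} and recently by Bodini~\cite{Bo}, who proposes the size of the
Guigues--Duquenne base as a harder problem. Kahn and Bazin~\cite{KB} gave a
quasi-polynomial upper bound on its mean, and Borchmann and Hanika~\cite{BH}
studied its correlation with the number of concepts experimentally. Our
comparison needs matching upper and lower bounds on this size, which we prove as
well. We use negative borders in the sense of Mannila and Toivonen~\cite{MT} and
a second moment argument of the kind used for cliques~\cite{BE}.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:results} states
the results, and Section~\ref{sec:proofs} proves them.
Section~\ref{sec:concl} concludes the paper.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\mathbf L$ is a finite BL-chain with $k\geq3$ elements, i.e., a
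finite linearly ordered residuated lattice satisfying
$c\otimes(c\to d)=c\wedge d$. We write $cd$ for $c\otimes d$, $\neg c$ for
$c\to0$, and $d^-,d^+$ for the predecessor and successor of $d$. Let
$\alpha=0^+$, and let $u$ be the least non-zero idempotent.

Finite BL-chains are the ordinal sums of finite \L ukasiewicz chains~\cite{MaT}.
Thus $[0,u]$ is a \L ukasiewicz chain, and $cd=c$ whenever $c\leq u\leq d$. We
have $u=1$ in \L ukasiewicz chains and $u=\alpha$ in G\"odel chains. It follows
that
\begin{align}
 &cd^-=0\ \text{ implies }\ cd\leq\alpha,\label{L1}\\
 &0<a<u,\ a<c,\text{ and }ad>0\ \text{ imply }\ cd>\alpha.\label{L2}
\end{align}
A \emph{hedge} means an idempotent truth-stressing hedge ${}^*$. Its set $K$ of
fixed points contains $0$ and $1$ and is closed under $\otimes$, and $a^*$ is
the greatest element of $K$ below $a$. Every such $K$ defines a hedge.
Globalization has $K=\{0,1\}$ and the identity has $K=L$.

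Let $\mathbf I=\langle X,Y,I\rangle$ be a formal $\mathbf L$-context with rows
$I_x\in L^Y$. For $c\in L$ and $D\in L^Y$, the $\mathbf L$-sets $cD$, $c\to D$,
and $D\wedge c$ are defined pointwise, and $\supp D=\{y;\,D(y)>0\}$. Subsets of
$Y$ are identified with their characteristic functions. Let $c_x(D)$ be the
greatest $c\in K$ with $cD\subseteq I_x$. The closure
$[D]=D^{\downarrow\uparrow}$ is given by
\begin{align}
 [D](y)\geq d\quad\text{iff}\quad c_x(D)\,d\leq I(x,y)\text{ for all }x\in X,
 \label{cl}
\end{align}
and $c_x([D])=c_x(D)$. Its fixed points are the \emph{intents}. Every row is an
intent.

An $\mathbf L$-set $M$ is a model of $A\Rightarrow B$ iff $cA\subseteq M$
implies $cB\subseteq M$ for all $c\in K$. Models, and hence intents, are closed
under intersections and under $M\mapsto c\to M$ for $c\in K$. A set $\Sigma$ of
implications is \emph{complete} if its models are the intents. It is a
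\emph{base} if, in addition, no proper subset is complete, and a \emph{minimal
base} if no complete set is smaller. A base is \emph{saturated} if its formulas
have the form $A\Rightarrow[A]$. Every system of pseudo-intents is the set of
antecedents of a saturated base, and saturating the consequents of a minimal
base gives a minimal base. See~\cite{BV,Vy} for these facts.

The \emph{support} of $\mathbf I$ is the ordinary context
$J=\{\langle x,y\rangle;\,I(x,y)>0\}$, with derivation operators ${}'$. To avoid
confusion, we call its intents \emph{closed} and its pseudo-intents
\emph{pseudo-closed}. We denote the number of pseudo-closed sets by $G$.

We say that $D$ \emph{refutes} $M$ if $D\subseteq M$ and $[D]\nsubseteq M$.
Likewise, $A$ refutes $T$ in $J$ if $A\subseteq T$ and $A''\nsubseteq T$. Every
non-closed set is refuted in $J$ by a pseudo-closed set. Moreover, two
incomparable sets, each closed or pseudo-closed, have a closed
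intersection~\cite{GD,GW}. Consequently, a set $A$ refutes at most one
pseudo-closed set $P$ in $J$, and in that case $A'=P'$.

\section{Problem setting and results}\label{sec:results}
Fix $\tau\in(0,1]$ and a distribution on $L$ which gives every degree a positive
probability. Let $|X|=n$ and $|Y|=m$, where $n^\tau\leq m\leq n^{1/\tau}$, and
draw the entries of $\mathbf I$ independently from this distribution. An entry
is \emph{high} if it exceeds $\alpha$. Put
\[
 p=\Pr(I(x,y)>0),\qquad q=1-p,\qquad \rho=\Pr(I(x,y)>\alpha)/p.
\]
Given $J$, the non-zero entries are independently high with probability $\rho$.
A statement holds \emph{with high probability} (whp) if its probability tends to
$1$ as $n\to\infty$.

Two quantities describe the size of a base. The first depends only on $n$, $m$,
and $p$. Let $s_0=\lceil\log_{1/p}m\rceil$, $t_0=\lceil\log_{1/p}n\rceil$,
$R(s,t)=\binom ns\binom mt p^{st}$, and
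\begin{align}
 \beta=\max\bigl\{R(s,t)\exp(-np^t);\ s\leq s_0,\ t\leq t_0,\
 s+nqp^{t-1}\geq s_0\bigr\},\label{beta}
\end{align}
where $s,t$ are non-negative integers. We shall see that
$\ln\beta\sim\ln n\ln m/\ln(1/p)$. The second depends only on the conjunction
and the hedge:
\[
 \kappa=|K_0|,\qquad
 K_0=\bigl\{a\in K\setminus\{0\};\ ca\in\{0,a\}\text{ for all }c\in K\bigr\}.
\]
The least non-zero element of $K$ belongs to $K_0$, so $\kappa\geq1$.

\begin{theorem}\label{th:size}
Let $\mathbf L$ be a finite BL-chain with any hedge, and let $\mathbf I$ be
random as above. There are $\delta>0$ and $\gamma=\gamma(p,\tau)>0$ such that
whp:
\begin{enumerate}
\item[(i)] $G=\beta n^{o(1)}$, and $G$ is at least $n^\gamma$ times the number
of concepts of $J$;
\item[(ii)] every saturated base of\/ $\mathbf I$ has
$(\kappa+O(n^{-\delta}))\,G$ formulas.
\end{enumerate}
\end{theorem}

We have $\kappa=1$ for globalization, for every hedge on a G\"odel chain, and
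for the identity on any finite BL-chain. The last case follows from
$(a\to\alpha)a=\alpha$ for $a>0$. Example~\ref{ex} shows that all positive
integers occur as $\kappa$.

\begin{corollary}
Under the same assumptions, whp every system of pseudo-intents of\/ $\mathbf I$
is within a factor $1+o(1)$ of the size of a minimal base. That size is
$\kappa+o(1)$ times the size of a minimal base under globalization. \qed
\end{corollary}

Thus the procedure of~\cite{Vy}, which guarantees only non-redundancy for a
general input, gives asymptotically minimal bases of random tables from any
complete set. Also, the three semantics compared in~\cite{Vy} have the same
leading term. The next theorem looks beyond it. It compares different
operations on the same chain and the same table.

\begin{theorem}\label{th:reverse}
Let $\mathbf I$ be random as above, with $\rho\geq p^\gamma$, where
$\gamma=\gamma(p,\tau)$ is given by Lemma~\ref{le:est}. Then whp every base
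under the \L ukasiewicz operations with the identity is strictly larger than
every saturated base under globalization, and than every saturated base under
the G\"odel operations with any hedge.
\end{theorem}

If the non-zero degrees are equally likely, then $\rho=1-1/(k-1)$. For given $p$
and $\tau$, the assumption then holds on all sufficiently long chains.

\begin{remark}
The theorems are asymptotic and do not contradict the measurements in~\cite{Vy}.
For $5\times10$ tables of density about $50\,\%$, the mean sizes reported there
are roughly $36$ (\L ukasiewicz), $54$ (globalization), and $90$ (G\"odel). For
sparse $20\times50$ tables, both alternatives are already within $5\,\%$ of
globalization. We do not estimate the size at which the order changes.
\end{remark}

\section{Proofs and notes}\label{sec:proofs}
We first count the pseudo-closed sets of $J$. We then show that almost every one
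of them requires $\kappa$ formulas, and finally that few other formulas can
occur in a saturated base. We assume that $n$ is large and put
\begin{gather*}
 w=\lceil(\ln n)^{1/4}\rceil,\qquad r=\lceil(\ln n)^{2/3}\rceil,\qquad
 s_\pm=s_0\pm w,\qquad t_\pm=t_0\pm w,\\
 N=R(s_0,t_0),\qquad \Lambda=\lceil p^{-2w}\rceil=n^{o(1)}.
\end{gather*}
A quantity is \emph{negligible} if it is at most $Nn^{-\omega(1)}$. Polynomial
factors do not affect this property. The bound $\binom ab\geq(a/b)^b$ gives
\begin{align}
 N\geq m^{t_0}n^{-O(\ln\ln n)}.\label{N}
\end{align}
We repeatedly use the identity
\begin{align}
 R(s+1,t)/R(s,t)=(n-s)p^t/(s+1)\label{ratio}
\end{align}
and its counterpart for $t$. For $t=t_0+O(w)$ and $s=O(\ln n)$, the logarithm of
this ratio is $O(w)$. Since $rw=o(\ln n)$,
\begin{align}
 R(s,t)=Nn^{o(1)}\quad\text{if }s=s_0+O(r)\text{ and }t=t_0+O(w).\label{flat}
\end{align}

A set $T\subseteq Y$ is \emph{frequent} if $|T'|\geq s_-$ and \emph{rare}
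otherwise. A minimal rare set is a \emph{border set}. A \emph{block} is a pair
$\langle E,Z\rangle$ with $E\times Z\subseteq J$ such that either $|E|=s_0$ and
$|Z|\geq t_-$, or $s_-\leq|E|<s_0$ and $|Z|=t_-$. A \emph{labelled} set is a set
with a degree attached to each element.

Fix a constant $j_0\geq1$ with $\rho^{j_0t_-/2}\leq1/m$. Call $\mathbf I$
\emph{regular} if:
\begin{enumerate}
\item[(R1)] in $J$, any $s_-$ objects share at most $\Lambda$ attributes, and
any $t_-$ attributes are shared by at most $\Lambda$ objects;
\item[(R2)] every column has a zero and at least $pn/2$ non-zero entries;
\item[(R3)] for every $W\subseteq X$ with $|W|\leq j_0$ and every $x\notin W$,
some column is $1$ on $W$ and $0$ at $x$.
\end{enumerate}
The first half of (R1) fails with probability at most
$n^{s_-}(3p^{-w}/\Lambda)^\Lambda$, and the second half is symmetric. The other
conditions fail with probability $\exp(-n^{\Omega(1)})$. So $\mathbf I$ is
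irregular with probability $\exp(-\Omega(\Lambda))$. \emph{In upper bounds on
expectations we count only regular tables, and in deterministic arguments we
assume regularity.}

In a regular table, every row has a zero, and $\emptyset$ is both closed and an
intent. Call an attribute \emph{popular} in $E\subseteq X$ if at least $s_-$
objects of $E$ have it in $J$. If $|E|\leq s_0$, then (R1) allows at most
$s_0^w\Lambda=n^{o(1)}$ popular attributes.

\begin{lemma}\label{le:est}
\begin{enumerate}
\item[(i)] The number of labelled sets of at most $s_-$ objects is negligible.
So is the number of labelled sets of at most $t_-$ attributes.
\item[(ii)] The expected sum of $2^{|Z|-t_-}$ over all blocks, and the expected
number of closed sets, are at most $Nn^{o(1)}$.
\item[(iii)] Let $\chi=\frac12\min(q/p,q^2/p^2)$. There are
$\gamma=\gamma(p,\tau)>0$ and $t\in[t_-,t_0]$ such that $\lambda=np^t$ is
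$\Theta(\ln n)$ and, for $s=s_+-\lfloor\chi\lambda\rfloor$,
\[
 \beta\geq R(s,t)\exp(-\lambda/p^2)\geq Nn^{3\gamma-o(1)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have
$R(s_-,t_0)\geq\binom n{s_-}(mp^{s_-}/t_0)^{t_0}=\binom n{s_-}n^{\Omega(w)}$.
Apply~\eqref{flat}, noting that labels contribute only a polynomial factor. The
second claim is symmetric.

(ii) The claim on blocks follows from~\eqref{flat} and
$R(s_0,t+1)\leq R(s_0,t)/(t+1)$. By (i), the closed sets which are rare or have
fewer than $t_-$ elements are negligible in number. Any other closed set $T$ is
determined by a block $\langle E,Z\rangle$: take $Z=T$ if $|T'|\geq s_0$, and
$E=T'$ otherwise.

(iii) Choose $\nu=\nu(p)>0$ with $\chi\nu\leq\frac12$ and
$\chi\ln\frac1{2\nu}\geq1+p^{-2}$. Choose $t$ with
$p\nu s_0<\lambda\leq\nu s_0$. Then $s\geq s_0/2$, and $\langle s,t\rangle$ is
admissible in~\eqref{beta}. By~\eqref{ratio} and~\eqref{flat},
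\[
 R(s,t)\geq R(s_+,t)(s/\lambda)^{\lfloor\chi\lambda\rfloor}
 \geq Nn^{-o(1)}\exp(\lambda+\lambda/p^2).
\]
Take $\gamma=\tau p\nu/(3\ln(1/p))$, so that $\exp\lambda\geq n^{3\gamma}$.
\end{proof}

Since $\binom nsp^{st}\exp(-np^t)\leq1$, each term of~\eqref{beta} is at most
$\binom mt$. Hence $N\leq\beta\leq m^{t_0}$, and~\eqref{N} gives the stated
asymptotics of $\ln\beta$.

\begin{lemma}\label{le:border}
The expected number of border sets is at most $\beta n^{o(1)}$. For some
constant $\varepsilon\in(0,\frac14]$, the expected number of border sets $A$
with $|A'|<\varepsilon s_0$ is at most $\beta n^{-\Omega(1)}$.
\end{lemma}
\begin{proof}
Let $b(s,t)$ be the expected number of border sets $A$ with $|A|=t$ and
$|A'|=s$. Put $\lambda=np^t$ and $i=s_--s\geq1$. For each $y\in A$, at least $i$
objects have $y$ as their only zero in $A$. The range $t<t_-$ is negligible by
Lemma~\ref{le:est}(i).

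Let $t>t_+$. Then $\lambda/p\leq p^w$, and a union bound with~\eqref{ratio}
gives
\[
 b(s,t)\leq R(s,t)(\lambda/p)^{ti}
 \leq R(s_-,t)\bigl((2s_-/p)\,p^{w(t-1)}\bigr)^i.
\]
The last bracket is less than $1$, and $R(s_-,t)\leq R(s_-,t_0)p^{-w(t-t_0)}$.
So $b(s,t)\leq Nn^{o(1)}p^{w(t_0-1)}$, which is negligible.

Let $t_-\leq t\leq t_+$ and $i>\lambda q/p+r$. Given $A'$, the number of objects
with exactly one zero in $A$ is binomial with mean at most $t\lambda q/p+o(1)$.
By Chernoff's bound, it reaches $ti$ with probability $\exp(-\Omega(r^2))$. Now
$m^t\leq Nn^{O(w)}$ by~\eqref{N}, and $w\ln n=o(r^2)$. This range is therefore
negligible too.

There remain $O(\ln^2n)$ pairs, with $t_-\leq t\leq t_+$ and
$i\leq\lambda q/p+r$. For them,
\begin{align}
 b(s,t)\leq(1+o(1))R(s,t)\exp(-\lambda)\leq\beta n^{o(1)}.\label{main}
\end{align}
Indeed, if $t\leq t_0$, then increasing $s$ by at most $r+w$ gives an admissible
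pair, and~\eqref{ratio} applies. If $t>t_0$, then~\eqref{flat} applies.

If such a pair has $s\leq s_0/2$, then $\lambda\geq ps_0/(3q)$. For sufficiently
small $\varepsilon$, the ratio~\eqref{ratio} is then at least $2$ for all first
arguments up to $2\varepsilon s_0$. For $s<\varepsilon s_0$, apply the second
inequality of~\eqref{main} to $s+\lfloor\varepsilon s_0\rfloor$. This gives
$b(s,t)\leq2^{-\varepsilon s_0}\beta n^{o(1)}$.
\end{proof}

Restrict the rows of $\mathbf I$ to a tuple of distinct attributes. Call an
object \emph{close} to the tuple if its restricted row has at most two zeros. A
property of tuples is \emph{local} if it depends only on the multiset of the
restricted rows of the close objects.

\begin{lemma}\label{le:moment}
Let $t_-\leq t\leq t_+$. If the expected number of $t$-tuples with a given local
property is at least $N$, then whp their number is at least half of its
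expectation.
\end{lemma}
\begin{proof}
Let $\pi$ be the probability of the property. By~\eqref{N},
$\pi\geq N/m^t\geq n^{-O(w)}$. An object is close with probability
$\eta\leq t^2p^{t-2}=n^{-1+o(1)}$. More than $h=\lceil n^{1/5}\rceil$ objects
are close with probability at most $\exp(-h)=o(\pi)$. We may therefore require
that at most $h$ objects are close, and prove that the count is then $1+o(1)$
times its mean. By Chebyshev's inequality, it suffices to show that two
independent uniformly chosen tuples both have the property with probability at
most $(1+o(1))\pi^2$.

The tuples share $j$ or more attributes with probability at most $(t^2/m)^j$.
This is $o(\pi^2)$ for a suitable $j=O(w)$. So fix two tuples sharing fewer than
$j$ attributes. Let $\theta$ be the least probability of a degree, and put
$\xi=\theta^{-j}=n^{o(1)}$. The probability that a row has prescribed
restrictions to both tuples is at most $\xi$ times the product of the two
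separate probabilities.

Let $f$ range over the assignments of restricted rows to close objects which
give the property. Let $\mathrm{wt}(f)$ be the product of the probabilities of
the assigned entries. Then
$\pi=(1+o(1))\exp(-n\eta)\sum_f\mathrm{wt}(f)$. Suppose the domains of $f$ and
$\tilde f$ share $i$ objects. Then the two assignments occur together with
probability at most
\[
 \mathrm{wt}(f)\mathrm{wt}(\tilde f)\,\xi^i(1-2\eta+\xi\eta^2)^{n-2h}
 =(1+o(1))\,\mathrm{wt}(f)\mathrm{wt}(\tilde f)\,\xi^i\exp(-2n\eta).
\]
The weights are invariant under permutations of objects. Hence the weighted mean
of $\xi^i$ is at most $\sum_{i\geq0}(\xi h^2/n)^i=1+o(1)$.
\end{proof}

A pseudo-closed set $P$ is \emph{exceptional} if it contains a rare closed set.
It is \emph{clean} if for each $y\in P$ there is $x\in P'$ with
$I(x,y)=\alpha$.

\begin{lemma}\label{le:G}
The number of exceptional sets is negligible, and whp $G=\beta n^{o(1)}$. The
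expected number of pseudo-closed sets which are not clean is at most
$\beta n^{-\Omega(1)}$.
\end{lemma}
\begin{proof}
Let $P$ be pseudo-closed, $Z$ a maximal closed subset of $P$, and
$y\in P\setminus Z$. Then $Z\cup\{y\}$ refutes $P$ in $J$ and so determines it.
For exceptional $P$ we can choose $Z$ rare, and the first claim follows from
Lemma~\ref{le:est}(i).

\emph{Upper bound.} Suppose $P$ is frequent. The case $|Z|<t_-$ is negligible.
If $|Z'|\leq s_0$, then $y$ is popular in $Z'$. Otherwise $y$ is popular in $E$
for some block $\langle E,Z\rangle$. By Lemma~\ref{le:est}(ii), the expected
number of frequent $P$ is at most $Nn^{o(1)}$. If $P$ is rare and not
exceptional, then any border set $A\subseteq P$ refutes $P$ in $J$. So $A$
determines $P$, and $A'=P'$. By Lemma~\ref{le:border}, the expectation of $G$ is
at most $\beta n^{o(1)}$, and Markov's inequality applies.

\emph{Lower bound.} Let $\langle s,t\rangle$ attain the maximum in~\eqref{beta}.
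Lemma~\ref{le:est} and~\eqref{flat} give $t\geq t_-$ and $s<s_0-3r$. Consider
the $t$-element sets $A$ with
\[
 |A'|=s+2r\quad\text{and}\quad|(A\setminus\{y\})'|\geq s_+
 \text{ for all }y\in A.
\]
Given the first condition, the number of objects whose only zero in $A$ is $y$
is binomial. Its mean exceeds $s_+-s-2r$ by at least $r$. So the second
condition fails with probability at most $t\exp(-\Omega(r^2/s_0))=o(1)$.
By~\eqref{ratio}, the expected number of these sets is $\beta n^{o(1)}$, and
Lemma~\ref{le:moment} applies to their orderings.

Now expose the columns outside $A$. Some $A\setminus\{y\}$ is non-closed with
probability at most $tmp^{s_+}=o(1)$. The set $A$ is closed with probability at
most $(1-p^{s_-})^{m-t}=o(1)$. By Markov's inequality, whp almost all the counted
sets are non-closed while all their proper subsets are closed. Such sets are
pseudo-closed.

\emph{Clean sets.} Let $P$ be non-exceptional. If $P$ is frequent, then
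$|P|\leq\Lambda$. Suppose $P$ is rare and $x\notin P'$. The set $P\cap\{x\}'$
has a larger extent than $P$, so its closure lies in $P$ and is frequent. Thus
$|P\cap\{x\}'|\leq\Lambda$. Summing over $x$ and using (R2) gives
$|P|(pn/2-s_-)\leq n\Lambda$. In both cases $|P|=O(\Lambda)$.

If $|P'|\geq\varepsilon s_0$, then, given $J$, the set $P$ fails to be clean with
probability $O(\Lambda\rho^{\varepsilon s_0})=n^{-\Omega(1)}$. The
non-exceptional sets with $|P'|<\varepsilon s_0$ are bounded by
Lemma~\ref{le:border}.
\end{proof}

We turn to graded implications. For $a\in K\setminus\{0\}$, call $M\in L^Y$
\emph{$a$-flawed} if $M(y)\geq\neg a$ for all $y$ and $\supp(aM)$ is not closed.
Call $M$ \emph{flawed} if it is $a$-flawed for some $a$.

A flawed set is not an intent. To see this, let a pseudo-closed $P$ refute
$\supp(aM)$ in $J$. Let $D_{a,P}$ equal $v=(\neg a)^+$ on $P$ and $\neg a$
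elsewhere, so that $D_{a,P}\subseteq M$. Every row has a zero, so
$c=c_x(D_{a,P})$ satisfies $c\otimes\neg a=0$. By~\eqref{L1}, $cv\leq\alpha$,
and $cv>0$ only if $x\in P'$. By~\eqref{cl}, $[D_{a,P}]\geq v$ on $P''$. Hence
$D_{a,P}$ refutes $M$.

\begin{lemma}\label{le:lower}
Let $\Sigma$ be complete.
\begin{enumerate}
\item[(i)] Let $a\in K_0$ and let $P$ be pseudo-closed. Suppose that
$a\to\alpha T$ is an intent for every closed $T\subseteq P$. Then some
antecedent $D$ in $\Sigma$ satisfies $aD=\alpha A$, where $A$ refutes $P$
in $J$.
\item[(ii)] $|\Sigma|$ is at least $\kappa$ times the number of clean sets.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The set $M=a\to\alpha P$ is $a$-flawed, so it violates some
$D\Rightarrow B\in\Sigma$. For $c\in K$, the set $c\to M=ca\to\alpha P$ is $M$
or $Y$. Hence $D\subseteq M$ and $B\nsubseteq M$, and so $D$ refutes $M$. In
particular, $aD=\alpha A$ for some $A\subseteq P$. If $A''\subseteq P$, then
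$a\to\alpha A''$ is an intent between $D$ and $M$, a contradiction.

(ii) If $P$ is clean and $T\subseteq P$ is closed, then
$\alpha T=\bigcap_{x\in T'}I_x$. So (i) applies to all $a\in K_0$. The pair
$\langle D,a\rangle$ determines $P$, and it remains to show that $D$
determines~$a$. Suppose $D$ is obtained for both $a<c$ in $K_0$. Then
$ac\in\{0,c\}$ forces $ac=0$, so $a<u$. The set $A=\supp(aD)$ is not closed and
hence non-empty. By~\eqref{L2}, $cD>\alpha$ on $A$. This contradicts
$cD\subseteq\alpha Y$.
\end{proof}

Call a family $\mathcal D\subseteq L^Y$ \emph{sufficient} if every non-intent
which is not flawed is refuted by a member of $\mathcal D$. The next lemma
adapts the classical proof that non-redundant bases with closed consequents are
minimal, cf.~\cite{Wi}.

\begin{lemma}\label{le:upper}
If $\Sigma$ is a saturated base and $\mathcal D$ is sufficient, then
$|\Sigma|\leq\kappa G+k|\mathcal D|$.
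\end{lemma}
\begin{proof}
Let $\varphi=(A\Rightarrow B)\in\Sigma$. Take a maximal non-intent $Q$ among the
models of $\Sigma\setminus\{\varphi\}$. For $c\in K$, the set $c\to Q$ is $Q$ or
an intent. Let $e\in K$ be least with $e\to Q=Q$; then $ee=e$. Since $Q$
violates $\varphi$, some $c\to Q$ contains $A$ but not $B$, and this set must be
$Q$. Put $M=Q\cap(e\to B)$. It is a model of $\Sigma\setminus\{\varphi\}$ which
contains $A$ but not $B$. For $c\in K$, the set $c\to M$ equals $M$ if
$c\geq e$, and is an intent if $c<e$. We claim:
\begin{align}
 \text{if $F$ is a model of $\varphi$ and $M\cap F$ is not, then }
 eB\subseteq F.\label{key}
\end{align}
Indeed, take $c\in K$ with $cA\subseteq M\cap F$ and $cB\nsubseteq M\cap F$.
Then $cB\subseteq F$, so $cB\nsubseteq M$. Thus $c\to M$ is not an intent, and
$c\geq e$.

Index these objects by $\varphi$. Suppose that $\varphi\neq\psi$,
$e_\varphi=e_\psi=e$, and some $D$ refutes both $M_\varphi$ and $M_\psi$. The
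non-intent $M_\varphi\cap[D]$ can violate only $\varphi$. So~\eqref{key} gives
$eB_\varphi\subseteq[D]\subseteq e\to B_\psi$. Idempotency and symmetry yield
$eB_\varphi=eB_\psi$. The non-intent $M_\varphi\cap M_\psi$ violates $\varphi$
or $\psi$, say $\varphi$. By~\eqref{key}, $eB_\psi=eB_\varphi\subseteq M_\psi$.
Then $B_\psi\subseteq e\to M_\psi=M_\psi$, a contradiction. Therefore $\varphi$
is determined by $e_\varphi$ and any set refuting $M_\varphi$.

It follows that at most $k|\mathcal D|$ formulas have a non-flawed $M_\varphi$.
Now let $M=M_\varphi$ be $a$-flawed and $c\in K$. If $ca=0$, then $c\to M=Y$. If
$ca>0$, then $c\to M\geq\neg(ca)$ everywhere, and
\[
 \supp\bigl(ca(c\to M)\bigr)=\supp\bigl(a(M\wedge c)\bigr)=\supp(aM).
\]
So $c\to M$ is $ca$-flawed and must equal $M$. Taking the least non-zero $ca$,
we may assume that $a\in K_0$. The same argument shows that $e_\varphi$ is the
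least $c\in K$ with $ca>0$. Some $D_{a,P}$ refutes $M$, so $\varphi$ is
determined by one of the $\kappa G$ pairs $\langle a,P\rangle$.
\end{proof}

It remains to find small sufficient families. We begin with a case that includes
globalization and the G\"odel chains.

\begin{lemma}\label{le:easy}
If $K$ has no element strictly between $0$ and $u$, then there is a sufficient
family of expected size at most $Nn^{o(1)}$.
\end{lemma}
\begin{proof}
Here $c\alpha=\alpha$ for all non-zero $c\in K$. Let $M$ be a non-flawed
non-intent, so that $T=\supp M$ is closed. We choose a set refuting $M$ and
count the possible choices. If $|T|<t_-$, take $M$ itself; these sets are
negligible in number. If $\alpha T$ refutes $M$, take $\alpha T$ and use
Lemma~\ref{le:est}(ii).

Otherwise, suppose first that $T$ is rare. Take a maximal intent $C$ with
$\alpha T\subseteq C\subseteq M$. Raising one value of $C$ gives a set refuting
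$M$. Since $c_x(C)=0$ outside $T'$, Lemma~\ref{le:est}(i) shows that these sets
are negligible in number.

Finally, let $T$ be frequent and $|T|\geq t_-$, so that
$|T|,|T'|\leq\Lambda$. Take a minimal $A\subseteq T$ such that
$D_A=\alpha T\cup(M\cap A)$ has closure $[M]$. Then $D_A$ refutes $M$. List $A$
as $y_1,\dots,y_i$ with $M(y_1)\leq\dots\leq M(y_i)$. By minimality, for each
$j$ there is $x_j$ such that $c_j=c_{x_j}(D_{A\setminus\{y_j\}})$ satisfies
\begin{align}
 c_jM(y_j)>I(x_j,y_j),\qquad c_jM(y_l)\leq I(x_j,y_l)\quad(l\neq j).
 \label{private}
\end{align}
As $L$ is a chain, the objects $x_j$ are distinct. As $c_j>0$, they lie in $T'$.
By~\eqref{private}, the entries $I(x_j,y_l)$ with $j<l$ are high. Given $J$, the
expected number of possible $D_A$ for a fixed $T$ is thus at most
\[
 \textstyle\sum_i(k\Lambda^2)^i\rho^{i(i-1)/2}=\exp(O(w^2))=n^{o(1)}.
\]
Lemma~\ref{le:est}(ii) completes the proof.
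\end{proof}

For an intent $C$, let $a(C)$ be the greatest $a\leq u$ such that $c_x(C)\geq a$
for at least $s_-$ objects. Put $W(C)=\{x;\,c_x(C)>a(C)\}$ if $a(C)<u$, and
$W(C)=\emptyset$ otherwise. Thus $|W(C)|<s_-$.

\begin{lemma}\label{le:intents}
Let $u>\alpha$. The expected number of intents is at most $Nn^{o(1)}$. The
expected number of those with $|W(C)|\geq j_0$ is at most $Nn^{o(1)}/m$.
\end{lemma}
\begin{proof}
Write $a=a(C)$, $W=W(C)$, and $c_x=c_x(C)$. The case $a=0$ is negligible by
Lemma~\ref{le:est}(i). For $a>0$, put
\[
 U=\{x;\,c_x\geq a\},\qquad Z=\supp(aC),\qquad Z_1=\{y;\,aC(y)>\alpha\}.
\]
Then $U\times Z\subseteq J$ and the entries in $U\times Z_1$ are high.
By~\eqref{L2}, so are those in $W\times Z$. Label $W$ by the degrees $c_x$, and
$Z_1$ by the values of $C$.

These two labelled sets, together with $a$ and $Z$, determine $C$. If $a=u$,
then $C$ is $\alpha$ on $Z\setminus Z_1$ and $0$ outside $Z$. If $a<u$, the data
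determine $aC$, and hence $cC=(a\to c)aC$ for all $c\leq a$. They therefore
determine $c_x$ for all $x\notin W$ as well.

Suppose $t=|Z|<t_-$, and put $j=|W|$. The expected number of such intents is at
most $n^{O(1)}R(j,t)\rho^{jt}$. For $j\leq s_-$ and $t\leq t_-$, increasing
either argument multiplies $R$ by $\exp(\Omega(w))$. So $R(j,t)$ is at most
$Nn^{o(1)}$, and it is negligible unless $j\geq s_-/2$ and $t\geq t_-/2$. In
that case $\rho^{jt}=n^{-\omega(1)}$. These intents are therefore negligible in
expected number.

Suppose $|Z|\geq t_-$. Choose $E$ with $W\subseteq E\subseteq U$ and
$|E|=\min(|U|,s_0)$. If $|E|=s_0$, put $Z_0=Z$. Otherwise let $Z_0$ be any
$t_-$-element subset of $Z$. In the latter case $E=U$, and $Z$ can be recovered
from $a$, $E$, and the labelled set $W$ by~\eqref{cl}. Indeed,
$Z=\{y;\,C(y)\geq v\}$ for $v=(\neg a)^+$, while $c_xv$ is $0$ outside $U$ and
$\alpha$ on $U\setminus W$.

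So $C$ is determined by $a$, the block $\langle E,Z_0\rangle$, and the labelled
sets $W$ and $Z_1$. Fix $E$ and $Z_0$, of sizes $s$ and $t$, and condition on
$E\times Z_0\subseteq J$. If $|W|=j$ and $|Z_1\cap Z_0|=i$, then at least
$(jt+is)/2$ prescribed entries of the block are high. The expected number of
choices of $W$ and $Z_1$ with $|W|=j$ is thus at most
\[
 \bigl(1+k(p\rho)^s\bigr)^m\bigl(1+k\rho^{s/2}\bigr)^t
 \bigl(ks\rho^{t/2}\bigr)^j
 \leq(1+o(1))\,2^{t-t_-}\bigl(ks_0\rho^{t_-/2}\bigr)^j,
\]
where the first factor accounts for $Z_1\setminus Z_0$. Sum over $j\geq0$ or
over $j\geq j_0$, and apply Lemma~\ref{le:est}(ii).
\end{proof}

\begin{lemma}\label{le:hard}
If $u>\alpha$, then there is a sufficient family of expected size at most
$\beta n^{-\Omega(1)}$.
\end{lemma}
\begin{proof}
Let $M$ be a non-flawed non-intent. Let $d>0$ be least such that $M\wedge d$
refutes $M$. Put
\[
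 H=M\wedge d^-,\qquad T=\{y;\,M(y)\geq d\},\qquad D(Z)=H\cup dZ
 \quad(Z\subseteq T).
\]
Then $[H]\subseteq M$, so $H=[H]\wedge d^-$. Choose a maximal $Z\subseteq T$
with $C=[D(Z)]\subseteq M$, and choose $y\in T\setminus Z$. By maximality,
$D(Z)=C\wedge d$. The set $D=D(Z\cup\{y\})$ refutes $M$, and it is determined by
$C$, $d$, and $y$. For $F\in L^Y$, put
\[
 V(F)=\{x;\,c_x(F)d^->0\},\qquad U(F)=\{x;\,c_x(F)d>0\}.
\]
We use the first of the following cases that applies. Each contributes at most
$Nn^{o(1)}$ refuting sets in expectation, except for Case 5(b).

\emph{Case 1: $V(H)=\emptyset$.} By~\eqref{cl}, $M\geq d^-$ everywhere. Some
$a=c_x(H)$ has $ad>0$, since otherwise $M\wedge d\subseteq[H]\subseteq M$. Then
$\neg a=d^-$ and $T=\supp(aM)$. As $M$ is not flawed, $T$ is closed. The
refuting set $M\wedge d$ is determined by $d$ and $T$.

\emph{Case 2: $|V(C)|\geq s_-$.} Since $C(y)\geq d^-$, we have $y\in V(C)'$.
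Given $C$ and $d$, (R1) leaves at most $\Lambda$ choices of $y$. Use $D$ and
Lemma~\ref{le:intents}.

\emph{Case 3: $|U(C)|<s_-$.} By~\eqref{cl}, $C\wedge d$ is determined by $d$ and
the set $U(C)$ labelled by the degrees $c_x(C)$. The number of possible $D$ is
negligible.

In the remaining cases $d^->0$, and some $a=c_x(C)$ satisfies $ad^-=0<ad$. Hence
$0<a<u$ and $0<d^-<u$. Moreover, $cd>0$ iff $c\geq a$, and $cd^->0$ iff $c>a$.
Thus $a=a(C)$ and $V(C)=W(C)$. Denote this set by $W$.

\emph{Case 4: $|W|\geq j_0$.} Use $D$ and the second claim of
Lemma~\ref{le:intents}.

\emph{Case 5: $|W|<j_0$.} We first show that $V(H)=W$. The inclusion
$W\subseteq V(H)$ follows from $H\subseteq C$. For $x\notin W$, (R3) gives a
column $z$ which is $1$ on $W$ and $0$ at $x$. By~\eqref{cl}, $C(z)\geq d^-$. So
$H(z)=d^-$ and $x\notin V(H)$.

Thus $W\neq\emptyset$, and $H=[H]\wedge d^-$ is determined by $d$ and the set
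$W$ labelled by the degrees $c_x(H)$. In particular, there are only polynomially
many possible $H$. We distinguish three subcases.

(a) \emph{Some entry $I(x,z)$ with $x\in W$ and $z\in T$ is not high.}
By~\eqref{L2}, $cd^->0$ implies $cd>\alpha$. Hence
$V(D(\{z\}))\subseteq W\setminus\{x\}$. Take a column $z_1$ which is $1$ on
$W\setminus\{x\}$ and $0$ at $x$. Then $[D(\{z\})](z_1)\geq d^-$, whereas
$x\in V(H)$ forces $M(z_1)<d^-$. So $D(\{z\})$ refutes $M$. There are
polynomially many such sets.

(b) \emph{All of $W\times T$ is high and $T$ is rare.} Take a border set
$A\subseteq T$. If $[D(A)]\subseteq M$, choose the maximal set $Z$ anew so that
it contains $A$. Then $U(C)\subseteq A'$, and the new $D$ is counted in Case 3.

Otherwise $D(A)$ refutes $M$. Since $W\subseteq A'$, each $A$ gives $n^{o(1)}$
such sets. The case $|A|<t_-$ is negligible. For the other $A$, some row in $A'$
must be high on all of $A$. Given $J$, this has probability at most
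$s_-\rho^{t_-}$. By Lemma~\ref{le:border}, the expected contribution is at most
$\beta n^{-\Omega(1)}$.

(c) \emph{All of $W\times T$ is high and $T$ is frequent.} We use $D$. Note that
$W\subseteq T'\subseteq Z'$. The case $|Z|<t_-$ is negligible. If
$|Z'|\leq s_0$, then $y$ is popular in $Z'$. So $C$ and $d$ leave $n^{o(1)}$
choices of $y$, and Lemma~\ref{le:intents} applies. Otherwise there is a block
$\langle E,Z\rangle$ with $W\subseteq E$ and $|E\cap T'|\geq s_-$. It leaves
$n^{o(1)}$ choices of $H$ and $y$, and Lemma~\ref{le:est}(ii) applies.

Finally, $Nn^{o(1)}\leq\beta n^{-\Omega(1)}$ by Lemma~\ref{le:est}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:size}]
Part (i) follows from Lemmas~\ref{le:est} and~\ref{le:G} and Markov's
inequality. For (ii), Lemmas~\ref{le:G} and~\ref{le:lower} give
$|\Sigma|\geq\kappa G-\beta n^{-\Omega(1)}$ whp. At least one of
Lemmas~\ref{le:easy} and~\ref{le:hard} applies, so Lemma~\ref{le:upper} gives
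$|\Sigma|\leq\kappa G+\beta n^{-\Omega(1)}$ whp. Both bounds hold simultaneously
for all saturated bases. Now use $G=\beta n^{o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reverse}]
By Lemmas~\ref{le:upper} and~\ref{le:easy}, whp all saturated bases under
globalization or the G\"odel operations have at most $G+Nn^{o(1)}$ formulas. We
show that, under the \L ukasiewicz operations with the identity, whp every
complete $\Sigma$ has at least $G+Nn^\gamma-o(N)$ formulas.

Call $\supp(\alpha D)=\{y;\,D(y)=1\}$ the \emph{core} of $D$. For every closed
$T$, the set $\alpha\to\alpha T=\bigcap_{x\in T'}(\alpha\to I_x)$ is an intent.
By Lemma~\ref{le:lower}(i) with $a=\alpha$, each pseudo-closed set is refuted in
$J$ by the core of an antecedent in $\Sigma$. The non-exceptional sets thus
account for $G-o(N)$ distinct cores. We find $Nn^\gamma$ further cores.

\emph{Construction.} Take $s,t,\lambda$ from Lemma~\ref{le:est}(iii) and put
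$g=\lfloor\chi\lambda\rfloor=s_+-s$. Consider a $t$-tuple
$\langle z,y_0,y_1,\dots\rangle$ with underlying set $S$, and put
$A=S\setminus\{z\}$. Let $\mu(Q)$ be the number of objects whose set of zeros in
$S$ is exactly $Q$. We impose the following local conditions:
\begin{enumerate}
\item[(S1)] $\mu(\emptyset)=s$, $\mu(\{y_1\})=1$, and
$\mu(\{z\})=\mu(\{z,y_0\})=0$;
\item[(S2)] $\mu(\{z,y_1\})\geq g$, and $\mu(\{y\})\geq g$ for all
$y\in A\setminus\{y_1\}$;
\item[(S3)] some $x\in S'$ is high on all of $A$ and has $I(x,z)=\alpha$.
\end{enumerate}
The four patterns in (S1) have total probability $p^{t-2}$. So (S1) has
probability
\[
 \tbinom nsp^{st}(n-s)qp^{t-1}(1-p^{t-2})^{n-s-1}
 \geq\tbinom nsp^{st}\exp(-\lambda/p^2).
\]
Given (S1), the counts in (S2) are binomial with means at least $(2-o(1))g$, so
(S2) holds with probability $1-o(1)$. Then (S3) holds with probability at least
$\rho^t(1-\rho)$, and $\rho^t\geq p^{\gamma t}\geq n^{-\gamma}$. By
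Lemmas~\ref{le:est}(iii) and~\ref{le:moment}, whp at least
$t!\,Nn^{2\gamma-o(1)}$ tuples satisfy (S1)--(S3).

For these tuples, $A'=S'$ and $|(A\setminus\{y\})'|\geq s_+$ for all $y\in A$.
Fix $x$ as in (S3) and expose the columns outside $S$. Except with probability
at most $tmp^{s_+}+(1-\rho p^s)^{m-t}=o(1)$, we also have:
\begin{enumerate}
\item[(S4)] $(A\setminus\{y\})''\subseteq S$ for all $y\in A$, and $I(x,z_1)$
is high for some $z_1\in A''\setminus S$.
\end{enumerate}
By Markov's inequality, whp almost all the counted tuples satisfy (S4). By (S1),
$z\in(A\setminus\{y_0\})''$. So under (S4), $z$ is the only element outside $A$
of the sets $(A\setminus\{y\})''$, and $A$ determines $S$. We obtain at least
$Nn^\gamma$ distinct sets $A$.

\emph{These sets have not been counted.} Suppose that $A$ refutes a
pseudo-closed $P$ in $J$, so that $|P'|=s$. Every subset of $P$ with a larger
extent has its closure in $P$. Applied to $A\setminus\{y_0\}$, this gives
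$S\subseteq P$. Apply it next to $S\setminus\{y_1\}$, whose extent has
$s+1<s_-$ elements. It follows that $P$ is exceptional.

\emph{Each of these sets is a core.} Put
$M=(\alpha^+\to I_x)\cap(\alpha\to\alpha A)$. Its core is $A$. The row $x$ has a
zero, where $M$ equals $\neg(\alpha^+)$. So $c_x(M)\leq\alpha^+$. For
$\tilde x\neq x$, (R3) gives a column which is $1$ at $x$ and $0$ at $\tilde x$,
and there $M\geq\neg\alpha$. So $c_{\tilde x}(M)\leq\alpha$, with equality only
if $\tilde x\in A'$. By~\eqref{cl} and (S4), $[M](z_1)=1>M(z_1)$. Thus $M$ is
not an intent.

For $c<1$ we have $c\alpha=0$, so $c\to M=c\to(\alpha^+\to I_x)$ is an intent.
Consequently, some antecedent $D$ in $\Sigma$ refutes $M$. Its core is contained
in $A$. If the core missed some $y\in A$, then $D$ would be contained in the
intent
\[
 (\alpha^+\to I_x)\cap\bigl(\alpha\to\alpha(A\setminus\{y\})''\bigr).
\]
This intent lies in $M$, because $(A\setminus\{y\})''\subseteq A\cup\{z\}$ and
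$\alpha^+\to I(x,z)=\neg\alpha$. That is a contradiction, so the core of $D$
is~$A$.
\end{proof}

\begin{remark}
The experiments in~\cite{Vy} report mean sizes. Theorem~\ref{th:size}(ii) and
Theorem~\ref{th:reverse} hold for expectations too. Our error terms were bounded
in expectation on regular tables, so only the irregular ones need attention.

In any table, a non-intent is refuted by $\emptyset$ or by an intent with one
value raised. The first two paragraphs of the proof of Lemma~\ref{le:upper} do
not use regularity. They bound every saturated base by $n^{O(1)}$ times the
number of intents. The same bound holds for $G$, since closed sets are supports
of intents.

Write each intent as $[D]$ with $\supp D$ minimal. As in~\eqref{private}, a
support of size $i$ forces $i(i-1)/2$ non-zero entries in $i$ rows. The expected
number of such $D$ is at most $(knm)^ip^{i(i-1)/2}$. The sum of these bounds
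beyond a suitable $i=O(\ln n)$ is at most $1$. The remaining $D$ number
$\exp(O(\ln^2n))$, and irregularity has probability $\exp(-\Omega(\Lambda))$.
Hence irregular tables contribute only $n^{O(1)}$ to the means.
\end{remark}

\begin{example}\label{ex}
Take the \L ukasiewicz chain $\{0,\frac1{2j},\dots,1\}$. Put $1^*=1$ and
$a^*=a\wedge\frac12$ for $a<1$. The product of any two fixed points below $1$ is
$0$. So ${}^*$ is a hedge, $K_0=\{\frac1{2j},\dots,\frac12\}$, and $\kappa=j$.
On the five-element chain, this hedge differs from the identity only by sending
$0.75$ to $0.5$. That single change asymptotically doubles the minimal base of a
random table.
\end{example}

\section{Conclusion}\label{sec:concl}
For large random tables over a finite BL-chain, in the model of
Section~\ref{sec:results}, the size of a minimal base is asymptotically the
product of two factors. One is the size of the Guigues--Duquenne base of the
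support. The other is the integer $\kappa$ given by the hedge and the
conjunction. All systems of pseudo-intents have asymptotically this size, and
globalization is asymptotically optimal. On sufficiently fine scales, the
\L ukasiewicz operations with the identity give the largest bases of the three
semantics compared in~\cite{Vy}. Our results do not cover non-divisible or
non-linear residuated lattices, or scales that grow with the table. They also
leave open the order of globalization and the G\"odel operations beyond the
leading term.

\end{document}
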